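\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theos}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A sharp noise threshold for escaping saddle points\\ of smooth-minus-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise the subgradient method needs in order to find local minimizers of a function $f=g-h$, where $g$ is smooth and $h$ is an arbitrary convex function. The objective receives a generic linear tilt, and step $k$ receives a random error whose size is $k^{-\gamma}$ times the step length. The critical exponent is $\gamma=1/2$. For $\gamma<1/2$, in every dimension, bounded runs converge almost surely and linearly to a local minimizer with quadratic growth. No second-order smoothness, definability or Kurdyka--\L ojasiewicz assumption is needed. For every $\gamma>1/2$, we construct an objective on which, for all but an arbitrarily small fraction of tilts, the method converges linearly to a non-degenerate strict saddle point, even when the errors are chosen adversarially. In dimension $d$, the two results locate the critical exponent to within $O(1/\sqrt d)$.
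\end{abstract}

\section{Introduction}

Many non-convex problems in statistics ask for the minimum of a smooth function minus a convex function. Khamaru and Wainwright~\cite{KW} showed that the subgradient method finds critical points of such functions as quickly as gradient descent does for smooth ones. They also proved that random initialization avoids strict saddle points, provided that both components are twice continuously differentiable. That proviso excludes the non-differentiable objectives that motivate the class. This paper asks what it takes to reach a local minimizer without it.

Existing results on saddle avoidance rely on second-order regularity in some form. For $C^2$ objectives, a random initial point suffices~\cite{Lee,PP,MB}. Classical analyses of noisy methods assume at least as much smoothness~\cite{Pem,Jin}. Non-smooth results use an active manifold on which the objective is $C^2$~\cite{DD,DDJ,BHS}, a structure that semi-algebraic problems acquire after a generic linear tilt~\cite{DIL}. Qiu et al.~\cite{Qiu} remove the usual lower bounds on the noise, but their mean field must be $C^1$ near the saddle points. Li and Hu~\cite{LH} show that bounded noise can fail at a non-smooth repulsive point. For differences of convex functions, modified and randomized algorithms are known to reach directional stationary points~\cite{PRA,FY,GH}, which can still be saddles.

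We treat the whole smooth-minus-convex class, with noise measured relative to the step length. Noise of this kind preserves descent and linear convergence. The amount required turns out to be substantial: a relative level of $k^{-0.49}$ always suffices, whereas $k^{-0.51}$ does not.

\subsection*{Overview of our results}
\begin{itemize}
\item Theorem~\ref{ThmEscape} proves linear convergence to local minimizers, for almost every tilt, under relative noise $k^{-\gamma}$ with $\gamma<1/2$.
\item Theorem~\ref{ThmTrap} constructs, for each $\gamma>1/2$, strict saddle points that attract the method under all errors of that relative size and for most tilts. The step size may be an arbitrarily small fraction of the usual bound.
\item Corollary~\ref{CorThreshold} combines the two into a threshold. The negative half also applies to the convex-concave procedure.
\end{itemize}

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure, and $B(x,r)$ for a ball. A function is $M$-smooth if its gradient is $M$-Lipschitz. The relations $a\lesssim b$ and $a\asymp b$ mean $a=O(b)$ and $a\lesssim b\lesssim a$. Lower bounds on the Hessian of a non-smooth function are meant in the sense of distributions.

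\section{Problem setup}

\paragraph{Assumption SC:} We have $f=g-h$ on $\R^d$, where $g$ is $M$-smooth and $h$ is convex and finite. The step size satisfies $0<\alpha<1/M$.

\medskip
For $v\in\R^d$, let $f_v(x)=f(x)-\langle v,x\rangle$. Fix a Borel selection $u(x)\in\partial h(x)$, and put $\nabla f_v=\nabla g-u-v$.

\paragraph{Algorithm 1 (subgradient method with relative noise).} Given $x_0$, $\eta_0\in(0,1/2]$ and $\gamma>0$, set $\eta_k=\eta_0(k+1)^{-\gamma}$ and iterate
\begin{equation}\label{EqnAlg}
x_{k+1}=x_k-\alpha\nabla f_v(x_k)+e_k,\qquad e_k=\eta_k\,|\alpha\nabla f_v(x_k)|\,\xi_k,
\end{equation}
where the $\xi_k$ are independent and uniform on the unit ball.

\medskip
The tilt cannot be omitted. If $f(x)=x^2/2-\max\{-x,0\}$, $v=0$, $\alpha=1/2$ and $x_0>0$, then every run converges to $0$, which is not a local minimizer.

We call $p$ a \emph{non-degenerate strict saddle} of $f_v$ if $f_v(p+z)=f_v(p)+\frac12\langle z,Hz\rangle+o(|z|^2)$, where $H$ is symmetric and invertible and has a negative eigenvalue.

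\section{Main results}

\subsection{Convergence to local minimizers}

\begin{theos}\label{ThmEscape}
Suppose that Assumption SC holds and $0<\gamma<1/2$. For every $x_0$ and almost every $v$, the following holds almost surely. If the sequence~\eqref{EqnAlg} is bounded, then it converges linearly to a point $\bar x$ such that $f_v(x)\ge f_v(\bar x)+c|x-\bar x|^2$ near $\bar x$, for some $c>0$.
\end{theos}
\noindent Appendix~\ref{AppEscape} contains the proof.

\paragraph{Comments:} The method decreases $f_v$, so boundedness is automatic when $f_v$ is coercive. The usual anti-concentration argument~\cite{Pem} needs the noise to dominate the error made by linearizing the gradient. Under Assumption SC, the worst relative error near a critical point can be much larger than $\eta_k$. We show that the error is smaller at the points that the method actually visits. A square-function estimate, in the spirit of Dorronsoro~\cite{Dor}, gives a relative error of about $k^{-1/2}$ at typical points. The noise hides the fine digits of the tilt from the past of the trajectory, and a bootstrap argument then keeps the iterates close to typical points.

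\subsection{Saddle points that withstand noise}

\begin{theos}\label{ThmTrap}
Let $0<\alpha<1/M$, $\gamma>1/2$ and $d\ge C\max\{1,(\gamma-1/2)^{-2}\}$, where $C$ depends only on $\alpha M$. For any $R,\delta>0$, there exist
\begin{itemize}
\item a function $f=g-h$ with $g=M|\cdot|^2/2$ and $h$ convex, all of whose tilts are coercive,
\item a number $\eta_*>0$, and a set $\mathcal V\subset B(0,R)$ with $|\mathcal V|\ge(1-\delta)|B(0,R)|$,
\end{itemize}
with the following property. For each $v\in\mathcal V$, there is a non-degenerate strict saddle $p(v)$ of $f_v$ such that every sequence of differentiability points of $f$ satisfying $|x_0|\le R$ and
\begin{equation}\label{EqnErrors}
|x_{k+1}-x_k+\alpha\nabla f_v(x_k)|\le\eta_*(k+1)^{-\gamma}\,|\alpha\nabla f_v(x_k)|\qquad\text{for all }k
\end{equation}
converges linearly to $p(v)$.
\end{theos}
\noindent Appendix~\ref{AppTrap} contains the proof.

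\paragraph{Comments:} One function must serve a positive-measure set of saddles, so it can differ appreciably from its local quadratic model only on a small set. The construction has two layers. The first has square-summable Hessian increments. It bends the trajectories leading to most saddles so that they keep passing through a set of very small measure. Square-summability is what produces the exponent $1/2$. The second layer is supported near that set, and it moves the accumulated errors into rapidly contracting coordinates.

Several ingredients have precedents in dynamics. Invariant foliations of $C^1$ maps need not be absolutely continuous~\cite{RY}. Rare exchanges of expanding and contracting directions can destroy a Lyapunov exponent~\cite{Bochi}. Delayed feedback can stabilize an equilibrium whose location is unknown~\cite{Pyr}. Here all three effects must come from a single gradient map, and must survive polynomially small errors.

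\subsection{The threshold}

Fix $\alpha$, $M$ and $\eta_0$. Call $\gamma$ \emph{sufficient in dimension $d$} if the following holds for every $f$ on $\R^d$ satisfying Assumption SC: for almost every $(x_0,v)$, bounded runs of Algorithm 1 almost surely converge to a local minimizer of $f_v$.

\begin{cors}\label{CorThreshold}
Every $\gamma\in(0,1/2)$ is sufficient in all dimensions. There is a constant $C'=C'(\alpha M)$ such that no $\gamma>1/2+C'/\sqrt d$ is sufficient in any dimension $d\ge C'$.
\end{cors}
\noindent The short deduction is in Appendix~\ref{AppCor}.

\paragraph{Connection to the convex-concave procedure:} For the decomposition $f=\frac1{2\alpha}|\cdot|^2-(\frac1{2\alpha}|\cdot|^2-f)$, the convex-concave procedure~\cite{YR} coincides with the subgradient method. Theorem~\ref{ThmTrap} therefore applies to that procedure, in both its exact and its perturbed form.

\section{Discussion}

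For $C^2$ objectives, saddle avoidance needs no noise after initialization. For smooth-minus-convex objectives, the dimension-free requirement is relative noise of size $k^{-1/2+o(1)}$. Several cases remain open: the endpoint $\gamma=1/2$, the exact exponent in a fixed dimension, and the threshold for objectives with Lipschitz gradients, since our construction uses concave kinks. The construction is also adapted to the step size. We do not know whether random step sizes or quadratic perturbations lower the requirement.

\appendix

\section{Technical background}

\paragraph{Inverting the gradient map:} The function $\psi=\frac12|\cdot|^2-\alpha f$ is strongly convex. Hence $S=\nabla\psi^*=(\partial\psi)^{-1}$ is Lipschitz, and $DS$ is symmetric and positive semidefinite wherever it exists. This is a form of Minty's parametrization; see~\cite{Rock}. Put $V(w)=S(w)-w$. The critical points of $f_v$ are the points $S(\bar w)$ with $V(\bar w)=\alpha v$.

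Call $w$ \emph{regular} if $DS(w)$ exists and does not have the eigenvalue $1$. By Rademacher's theorem and the area formula~\cite{EG}, the map $V$ sends the set of non-regular points to a null set. So for almost every $v$, all solutions of $V(\bar w)=\alpha v$ are regular, and hence isolated.

\paragraph{Two pointwise inequalities:} Let $F$ be $C^1$, let $s=|x-x'|$, and let $\mathcal M_{2s}$ be the Hardy--Littlewood maximal operator restricted to radii at most $2s$. For $q>d$, we have
\begin{align}
|F(x)-F(x')|&\lesssim s\,\big(\mathcal M_{2s}|DF|(x)+\mathcal M_{2s}|DF|(x')\big),\label{EqnHaj}\\
|F(x)-F(x')|&\lesssim s\,\big(\mathcal M_{2s}|DF|^q(x)\big)^{1/q}.\label{EqnMorrey}
\end{align}
See~\cite{Haj} for the first; the second is Morrey's inequality~\cite{EG}.

\section{Proof of Theorem~\ref{ThmEscape}}\label{AppEscape}

Put $w_k=x_k-\alpha(\nabla g(x_k)-u(x_k))$, so that $x_k=S(w_k)$ and $\alpha\nabla f_v(x_k)=V(w_k)-\alpha v$. If $V(\bar w)=\alpha v$ and $z_k=w_k-\bar w$, then the update~\eqref{EqnAlg} becomes
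\begin{equation}\label{EqnBack}
z_k=S(w_{k+1})-S(\bar w)-e_k,\qquad e_k=\eta_k|V(w_k)-V(\bar w)|\,\xi_k.
\end{equation}
The main step is the following statement, proved in Appendix~\ref{AppProp}.

\begin{props}\label{PropAvoid}
Let $\gamma\in(0,1/2)$. For almost every regular $\bar w$ at which $DS$ has an eigenvalue below $1$, the run with $\alpha v=V(\bar w)$ satisfies
$\mathbb P\big(w_k\to\bar w\text{ and }V(w_k)\ne V(\bar w)\text{ for all }k\big)=0$.
\end{props}

Since $V$ preserves null sets, almost every $v$ has these properties: $\nabla f_v(x_0)\ne0$, and every solution of $V(\bar w)=\alpha v$ is regular and lies outside the exceptional set of the proposition. Fix such a $v$. The critical points are countable, and $x_{k+1}$ has a conditional density when $\nabla f_v(x_k)\neq0$. So almost surely $\nabla f_v(x_k)\ne0$ for all $k$.

\paragraph{Convergence:} Smoothness of $g$ and convexity of $h$ give
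\[
f_v(x_{k+1})\le f_v(x_k)-\tfrac\alpha2(1-\eta_k^2)|\nabla f_v(x_k)|^2.
\]
Along a bounded run, the steps therefore tend to zero and the limit points form a connected set of critical points. These are isolated, so $w_k\to\bar w$ for some solution $\bar w$.

\paragraph{Linear rate:} Let $B=DS(\bar w)$. By~\eqref{EqnBack}, $z_k=Bz_{k+1}+o(|z_{k+1}|)$. Split $z=z^++z^-$ according to the eigenvalues of $B$ below and above $1$. Fix $a>0$. For large $k$, the cone $|z^+|\ge a|z^-|$ is forward invariant, and $|z_k^+|$ increases inside it. Since $0\ne z_k\to0$, we must have $z_k^+=o(|z_k^-|)$. Therefore the ratios $\lambda_k=|z_k|/|z_{k+1}|$ satisfy
\begin{equation}\label{EqnRatio}
1<\liminf\lambda_k\le\limsup\lambda_k<\infty.
\end{equation}

\paragraph{Quadratic growth:} By Proposition~\ref{PropAvoid}, almost surely $B\succ\beta I$ for some $\beta>1$. Then $\psi^*$ exceeds its tangent at $\bar w$ by at least $\beta|w-\bar w|^2/2$ near $\bar w$, and by convexity the excess grows at least linearly further away. Taking conjugates gives $\psi(\bar x+z)\le\psi(\bar x)+\langle\bar w,z\rangle+|z|^2/(2\beta)$ for small $z$, where $\bar x=S(\bar w)=\bar w+\alpha v$. This says that $f_v(\bar x+z)\ge f_v(\bar x)+(1-1/\beta)|z|^2/(2\alpha)$. \qed

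\subsection{Proof of Proposition~\ref{PropAvoid}}\label{AppProp}

Let $\Q$ be the product of Lebesgue measure for $\bar w$ and the law of the noise. Suppose that the proposition fails. By~\eqref{EqnRatio} and regularity, there are $c>0$, $k_0$ and an event $\mathcal A$ with $\Q(\mathcal A)>0$ on which $DS(\bar w)$ has an eigenvalue below $1$ and
\begin{equation}\label{EqnEvent}
\begin{gathered}
|\bar w|\le1/c,\qquad |V(w_k)-V(\bar w)|\ge c|z_k|\quad(k\ge0),\\
c\le|z_k|\le1/c\quad(k\le k_0),\qquad 1+c\le\lambda_k\le1/c\quad(k\ge k_0).
\end{gathered}
\end{equation}
We let a parameter $t$ tend to infinity; implied constants do not depend on it. Set
\[
L=\lceil\log t\rceil,\qquad \eta=t^{-\gamma},\qquad \delta=\eta L^{-7},\qquad\delta_1=L^{-8}.
\]
For an integer $a\in[t,3t]$, let $E_{k,a}$ be the event that $e^{-a-1}<|z_k|\le e^{-a}$ and that~\eqref{EqnEvent} holds as far as it involves $w_0,\dots,w_k$. This event is empty unless $k\asymp t$, in which case $\eta_k\asymp\eta$.

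\begin{lems}\label{LemResample}
For every Borel set $N$ and every Borel matrix function $G$ with $|G|\le t^{-5}$,
\[
\sum_k\Q\big(E_{k,a}\cap\{\bar w+G(w_k)z_k\in N\}\big)\lesssim|N|+t^{-2}.
\]
\end{lems}
\noindent We prove this lemma in Appendix~\ref{AppResample}.

\paragraph{Step 1: choosing a range of scales.} Let $S_r$ be the mollification of $S$ at scale $r$ with a smooth, compactly supported probability density $\phi$. Put $B_r=DS_r$, which is symmetric, positive semidefinite and $O(1/r)$-Lipschitz. Let $U=B(0,1+1/c)$ and $r_n=\exp(-t-nL^6)$.

The function $\hat\phi$ has uniformly bounded variation along rays, so Plancherel's theorem gives $\sum_n\|B_{r_{n+1}}-B_{r_n}\|^2_{L^2(U)}\lesssim1$. Hence there is $n\le t/L^6$ such that, with $r=r_n$, $\rho=r_{n+1}$ and $D=|B_\rho-B_r|1_U$, we have $\|D\|_2^2\lesssim L^6/t$. Put $q=d+2$ and
\[
N=\{\mathcal MD>\delta\}\cup\{\mathcal M(D^q)>\delta_1^q\}.
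\]
Since $D$ is bounded, the maximal theorem yields $|N|\lesssim t^{2\gamma-1}L^{20}$.

Let $A=B_r(\bar w)$, and apply~\eqref{EqnHaj} and~\eqref{EqnMorrey} to $w\mapsto S_\rho(w)-Aw$. For $w,w'$ within $O(r/t)$ of $\bar w$, we obtain
\begin{equation}\label{EqnFlat}
|S(w)-S(w')-A(w-w')|\lesssim\rho+\begin{cases}\delta\,|w-w'|&\text{if }w,w'\notin N,\\ \delta_1|w-w'|&\text{if }w\notin N.\end{cases}
\end{equation}

\paragraph{Step 2: linear predictions avoid $N$.} Fix $J\asymp L$ with $(1+c/2)^{-J}\le t^{-5}$. For $0\le i\le d$, let $G_i(w)$ equal $B_r(w)^{-J}$ on the span of the top $i$ eigenvectors of $B_r(w)$, and zero on its complement. Set $G_i(w)=0$ if this is not uniquely defined or has norm above $t^{-5}$.

On $\mathcal A$, the times $k$ with $t\rho\le|z_k|\le r/t$ form an interval $\mathcal W$ of length $\asymp L^6$. By Lemma~\ref{LemResample}, after discarding a part of $\mathcal A$ of measure $O(L^6(|N|+t^{-2}))=o(1)$, we have
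\begin{equation}\label{EqnPredict}
\bar w+G_i(w_k)z_k\notin N\qquad\text{for all }k\in\mathcal W\text{ and }0\le i\le d.
\end{equation}
This is where $\gamma<1/2$ is needed. The case $i=0$ gives $\bar w\notin N$.

\paragraph{Step 3: bootstrapping the linearization error.} Put $g_k=S(w_k)-S(\bar w)-Az_k$ and $R_k=|g_k|/|z_k|$. On $\mathcal W$, we have
\begin{equation}\label{EqnLin}
z_k=Az_{k+1}+g_{k+1}-e_k,\qquad R_k\lesssim\delta_1,\qquad|e_k|\lesssim\eta|z_k|.
\end{equation}
Symmetry of $A$ gives $|z_k|^2=\langle z_{k-1},z_{k+1}\rangle+O(\delta_1|z_k|^2)$, and so $\log\lambda_k\le\log\lambda_{k-1}+O(\delta_1)$. The bounded sequence $\log\lambda_k$ thus has total variation $O(1)$ on $\mathcal W$. It follows that there are a subinterval $\mathcal K$ of length $L^4$ and a number $\lambda_*\ge1+c$ with $|\log(\lambda_k/\lambda_*)|\le1/L$ on $\mathcal K$.

Let $k$ be at distance at least $L^2$ from the ends of $\mathcal K$. Replacing $A$ by $A'=B_r(w_{k-J})$ in~\eqref{EqnLin} adds a relative error $O(1/t)$. Split the spectrum of $A'$ at $\lambda_*e^{-2/L}$. Solve for the upper part forward from time $k-J$, and for the lower part backward from time $k+L^2$. A relative error at distance $l$ from $k$ contributes to $z_k/|z_k|$ with weight $O(e^{3l/L})$ in the first case and $O(e^{-l/L})$ in the second. The terminal term has relative size at most $e^{-L}$. So one of the points $P=\bar w+G_i(w_{k-J})z_{k-J}$ satisfies
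\[
|w_k-P|\lesssim L\Big(\eta+\max_{|l-k|\le L^2}R_l\Big)|z_k|.
\]
By~\eqref{EqnPredict}, $P\notin N$. Apply the first bound in~\eqref{EqnFlat} to $(P,\bar w)$ and the second to $(P,w_k)$. Since $\delta_1L\eta=\delta$, the result is
\[
R_k\le O(\delta)+\tfrac12\max_{|l-k|\le L^2}R_l.
\]
After $2L$ iterations, we find that $R_k\lesssim\delta$ at distance at least $2L^3$ from the ends of $\mathcal K$.

\paragraph{Step 4: anti-concentration.} As $B_r(\bar w)\to DS(\bar w)$, we may discard a further part of $\mathcal A$ of measure $o(1)$ and assume that $A$ has an eigenvalue $\sigma\in[0,1]$. Choose a unit eigenvector $y$ measurably in $\bar w$. Let $k$ be the midpoint of $\mathcal K$. Iterating~\eqref{EqnLin} gives
\[
\Big|\langle y,z_k\rangle+\sum_{l<L^2}\sigma^l\langle y,e_{k+l}\rangle\Big|\lesssim\delta|z_k|.
\]
Let $\Pi$ project onto the eigenvalues of $A$ above $1$. Solving forward on the range of $\Pi$ and backward on its kernel shows that $z_{k+l}=A^{-l}\Pi z_k+O(\eta|z_k|)$ for $l<L^2$. So the amplitude of $e_{k+l}$ is $\eta_{k+l}|(A-I)A^{-l}\Pi z_k|+O(\eta^2|z_k|)$. Because $L^2\eta^2\lesssim\delta$, we conclude that
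\begin{equation}\label{EqnSmall}
\Big|\langle y,z_k\rangle+\sum_{l<L^2}c_{k,l}\langle y,\xi_{k+l}\rangle\Big|\lesssim\delta|z_k|.
\end{equation}
Here the $c_{k,l}$ are functions of $(\bar w,w_k)$, and we may take $c_{k,0}=\eta_k|V(w_k)-V(\bar w)|\gtrsim\eta|z_k|$.

For each fixed $k$, the variable $\langle y,\xi_k\rangle$ has a bounded density given the past and the later noise. So~\eqref{EqnSmall} has conditional probability $O(\delta/\eta)=O(L^{-7})$ on $E_{k,a}$. There are $O(L^6)$ relevant values of $a$, and $\sum_k\Q(E_{k,a})\lesssim1$ for each. Hence $\Q(\mathcal A)\le o(1)+O(1/L)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{LemResample}}\label{AppResample}

Let $s=t^{-5}e^{-a}$, and let $\mathbb P_w$ be the law of the path when $\alpha v=V(w)$. On $E_{k,a}$, every noise ball up to time $k$ has radius $\gtrsim t^4s$. Replacing $\bar w$ by $\bar w+\zeta$ with $|\zeta|\le s$ changes its center and radius by $O(s)$. Coupling the steps one at a time, we get $\mathbb P_{\bar w}(F)\le\mathbb P_{\bar w+\zeta}(F)+O(t^{-3})$ for every set $F$ of paths of length $k$ satisfying $E_{k,a}$ with center $\bar w$.

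Apply this to the event in the lemma. Integrate over $\bar w$, average over $\zeta\in B(0,s)$, and substitute $w'=\bar w+\zeta$. For fixed $w'$ and a fixed path, the map
\[
\zeta\mapsto w'-\zeta+G(w_k)(w_k-w'+\zeta)
\]is nearly an isometry into $B(w',4s)$. So the $k$-th term is at most
\[
O(t^{-3})+C\int\frac{|N\cap B(w',4s)|}{s^d}\ \mathbb P_{w'}\big(E_{k,a}\text{ holds for some center in }B(w',s)\big)\,dw'.
\]
For a given path, the event in this display holds for $O(1)$ values of $k$, by the geometric decay in~\eqref{EqnEvent}. Summing over the $O(t)$ relevant values of $k$ proves the lemma. \qed

\section{Proof of Theorem~\ref{ThmTrap}}\label{AppTrap}

Replacing $f$ by $\alpha f$, we assume that $\alpha=1$ and $M<1$. The first lemma cyclically permutes three coordinates of the deviation from an equilibrium $q$, using potentials that do not depend on $q$.

\begin{lems}\label{LemExchange}
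There are $c\in(0,1)$, $\tau\in(0,M/200)$ and $m\ge2$, depending only on $M$, with the following property. For each diagonal $3\times3$ matrix $H$ with $\tau/2\le|H_{nn}|\le40\tau$, there are $\Z^3$-periodic functions $\psi_1,\dots,\psi_m$, uniformly bounded and Lipschitz, with $\nabla^2\psi_r\succeq-\frac M4I$ and
\[
\psi_1(X)=-\tfrac12\textstyle\sum_n(c-H_{nn})\dist^2(X_n,\Z).
\]
Suppose that $w\in\Z^3$ and $\|q-w\|_\infty\le\frac12+o(1)$, that $X_0-q$, $F$ and $\nu$ are $o(1)$, and that
\begin{align*}
X_1&=X_0-H(X_0-q)+(H-cI)(X_0-w)+F+O(\nu),\\
X_r&=X_{r-1}-H(X_{r-1}-q)+\nabla\psi_r(X_{r-1}+O(\nu))+O(\nu)\qquad(2\le r\le m).
\end{align*}
Then $X_r-q=O(1)$ for all $r$, and $X_m-q=(a_2,a_3,O(1))+O(\nu)$, where $(a_1,a_2,a_3)=X_0-q+F/(1-c)$.
\end{lems}
\noindent We prove this lemma in Appendix~\ref{AppExchange}.

\subsection{Coordinates and scales}

Let $\eps=\min\{10^{-3},(\gamma-1/2)/30\}$ and $D=2\lceil3/\eps^2\rceil+4$.

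\paragraph{Slow coordinates:} There are one \emph{clock} coordinate and $70$ \emph{groups} of $mD$ coordinates, with groups indexed modulo $70$. Group $j$ is divided into blocks $I_{j,1},\dots,I_{j,m}$ of size $D$. Let $A_0$ be diagonal, with clock entry $e^{-\tau}$ and distinct other entries in $(e^{-\tau(1-\eps)},e^{-\tau(1-2\eps)})$.

Fix a sufficiently small $\kappa\in(0,\tau/4)$. Every symmetric matrix within $\kappa$ of $A_0$ then has simple eigenvalues $\mu_0$ and $\mu_i=\mu_0^{1-\eps_i}$, with $\eps_i\in[\eps,2\eps]$. Its unit eigenvectors $\e_0,\e_i$ are close to the coordinate vectors and are Lipschitz functions of the matrix.

\paragraph{Auxiliary coordinates:} There is one \emph{slot} for the clock, and one slot $(n,i)$ for each $5\le n\le30$ and $1\le i\le mD$. Each slot has two coordinates $(y,u)$. The coordinates $y$ of the slots $(5,i)$ are \emph{unstable}, with multiplier $\lambda=e^{15.5\tau}\in[\mu_0^{-15},\mu_0^{-16}]$. All the others are \emph{fast}, with multiplier $e^{-32\tau}\le\mu_0^{31}$. The total dimension is $O(m\eps^{-2})$. Larger dimensions are reached by adding unused fast coordinates.

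Let $f_0$ be the diagonal quadratic whose gradient map has these multipliers. Modify it in each unstable coordinate outside $[-1,1]$, so that it grows quadratically and $|\nabla^2f_0|\le M/4$.

\paragraph{Scales:} For a large $j_0$, set $\rho_{j_0}=j_0^{-200}$ and
\[
b_j=j^\eps,\qquad\rho_{j+1}=\rho_j/b_j,\qquad\vartheta_j=b_j^{-\eps},\qquad\omega_j=\vartheta_j\rho_j,\qquad\ell_j=\vartheta_j^4\rho_j.
\]
We drop the subscript $j$ when it is clear. From now on, implied constants do not depend on $j_0$ or $j\ge j_0$, and $o(1)$ tends to zero uniformly as $j_0\to\infty$.

\subsection{The first layer}

We define random functions $\varphi_j$ of the slow coordinates, with $\varphi_j=0$ for $j<j_0$. The maps $T_j(x)=A_0x+\sum_{i\le j}\nabla\varphi_i(x)$ will satisfy $|DT_j-A_0|\le\kappa$. Let $\bar\mu=e^{-\tau(1-\eps/2)}$. For each $p$, there is a unique \emph{reference orbit} $Z_k=Z_k^j(p)$ with
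\[
Z_{k+1}=T_j(p+Z_k)-T_j(p),\qquad |Z_k|=O(\bar\mu^k),
\]
and with the clock coordinate of $Z_0$ equal to $1$. It satisfies $|Z_{k+1}|/|Z_k|=e^{-\tau}+O(\kappa)$; see Appendix~\ref{AppOrbits}.

Given $T_{j-1}$, take a cubic grid of mesh $j^4\rho$ with a uniform random shift. Its cubes are the \emph{$j$-cells}. A cell $Q$, with center $c_Q$, is \emph{active} if $|DT_{j-1}-A_0|\le\kappa/2$ on $Q$. We set $\varphi_j=0$ on inactive cells.

On an active cell, let $(\mu_i,\e_i)$ be the eigenpairs of $\bar A=DT_{j-1}(c_Q)$. Let $k_j$ be the first $k$ with $|Z_k^{j-1}(c_Q)|\le j^{1/2}b^3\rho$. Define
\[
\zeta_k=\mu_0^{k-k_j}|Z^{j-1}_{k_j}(c_Q)|,\qquad t_i=k_j+r-1\quad(i\in I_{j,r}),\qquad\theta_i(x)=\langle\e_i,x\rangle/\rho+\beta_i.
\]
The phases $\beta_i$, for $i=0$ and for $i$ in group $j$, are fresh independent uniform variables on $\R/\Z$.

Let $s$ be a smooth odd $1$-periodic function with $s(\theta)=\theta$ for $|\theta|\le\frac12-\vartheta$ and $|s^{(n)}|\lesssim\vartheta^{-n}$. Let $\Sigma(\theta)=\int_0^\theta s$. Fix smooth $1$-periodic functions $a_i$ of mean zero, each equal to $1$ outside an arc, with disjoint arcs within each block. We choose $\Psi_i$ of mean zero so that
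\begin{equation}\label{EqnConv}
\sum_{l\in\Z}\mu_i^{t_i-l-1}\big(\Psi_i(\theta+\zeta_l/\rho)-\Psi_i(\theta)\big)=a_i(\theta).
\end{equation}
To solve this equation, note that its multiplier at frequency $n\ne0$ is $\sum_l\mu_i^{t_i-l-1}(e^{2\pi\mathrm in\zeta_l/\rho}-1)$. The series converges because $\mu_0<\mu_i<1$, and every term has non-positive real part. Some $l$ has $|n|\zeta_l/\rho\in[\frac14,\frac12]$. So the multiplier has modulus $\gtrsim(j^{1/2}b^3)^{1-2\eps}\ge j^{1/2}b$, and $\|\Psi_i\|_{C^3}\lesssim j^{-1/2}b^{-1}$.

Let $\chi_Q$ be a cutoff at scale $\rho$ that vanishes near $\partial Q$ and equals $1$ at distance at least $\rho$ from $\partial Q$. On $Q$, put
\[
\varphi_j=\chi_Q\,\rho^2\sum_{i\in\text{group }j}\Psi_i(\theta_0)\,\Sigma(\theta_i).
\]
Then
\begin{equation}\label{EqnPhi}
|\nabla^n\varphi_j|\lesssim j^{-1/2}b^{-1/2}\rho^{2-n}\qquad(0\le n\le3).
\end{equation}
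In particular $|DT_j-A_0|\le\kappa$, so the induction continues.

The next lemma shows that $\varphi_j$ shifts the reference orbit by the \emph{offset}
\[
C_k^j(p)=\sum_{i\in\text{group }j}C^j_{k,i}(p)\,\e_i,\qquad C^j_{k,i}(p)=-\mu_i^{k-t_i}\rho\,a_i(\theta_0(p))\,s(\theta_i(p)).
\]
At time $t_i$, this shift usually moves $\theta_i$ to an integer. Call $p$ \emph{deep} in $Q$ if $p\in Q$ and $\dist(p,\partial Q)\ge j^2\rho$.

\begin{lems}\label{LemOrbits}
Let $Q$ be an active $j$-cell, and let $|n-j|=O(1)$.
\begin{itemize}
\item[(a)] On $B(c_Q,j^{122}\rho)$, we have $|DT_n-\bar A|\lesssim j^{-1/2}$. This part also holds for inactive cells.
\item[(b)] If $p\in B(c_Q,j^5\rho)$ and $j^{-120}\le\zeta_k/\rho\le j^{120}$, then $Z_k^n(p)=\zeta_k(\e_0+O(j^{-1/3}))$.
\item[(c)] On that ball and for those $k$, the map $Z^n_k$ has Lipschitz constant $O(\max\{\varrho,\varrho^{1-\eps}\})$, where $\varrho=j^{-1/2}\zeta_k/\rho_n$.
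\item[(d)] If $p$ is deep in $Q$, $Z_k=Z_k^{j-1}(p)$ and $|Z_k|\le j\rho$, then $|C_k^j(p)|\lesssim j^{-1/2}(|Z_k|+\rho)$ and
\[
Z_k^j(p)-Z_k^{j-1}(p)=C_k^j(p)+O\big(j^{-1/2}(b^{-40}|Z_k|+\rho)\big).
\]
\end{itemize}
\end{lems}
\noindent We prove this lemma in Appendix~\ref{AppOrbits}.

Consider intersecting active cells whose indices differ by $O(1)$. By (a), their eigenvalues and eigenvectors differ by $O(j^{-1/2})$. By (b), $\mu_0^{k_{j+1}-k_j}\asymp1/b$.

\subsection{The second layer}

\paragraph{Gates:} Fix an active $j$-cell $Q$ and $r\le m$, and let $k=k_j+r-1$. By Lemma~\ref{LemOrbits}(c), the map $Z_k^{j-40}$ is $O(b^{-36})$-Lipschitz. Let $\pi_{j,r}$ be the inverse of $p\mapsto p+Z_k^{j-40}(p)$, mollified at scale $\rho$. On $Q$, it satisfies $|D\pi_{j,r}-I|+\rho|D^2\pi_{j,r}|\lesssim b^{-36}$ and
\begin{equation}\label{EqnPi}
\pi_{j,r}(p+Z_k^{j-40}(p)+z)=p+z+O(b^{-36}(|z|+\rho)).
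\end{equation}
The \emph{gate} $\mathcal G_{j,r}$ is the set of slow points $x$ such that:
\begin{itemize}
\item the cells of indices $j,\dots,j+6$ containing $x$ are active, and $x$ is at distance at least $\rho_j$ from their boundaries;
\item $\dist(\theta_i(\pi_{j,r}(x)),\Z)\le\vartheta$ for at least $D/2$ indices $i\in I_{j,r}$.
\end{itemize}

\paragraph{Potentials:} Near $\mathcal G_{j,r}$, attach slot $(n,i)$ to the eigenvector $\e$ of the $i$-th coordinate of group $j+n$. Attach the clock slot to $\e=\e_0$. Each slot defines a triple $X(x)=(\langle\e,\pi_{j,r}(x)\rangle,y,u)$. Let $I-H$ be the diagonal matrix of its three multipliers, and take the corresponding functions $\psi_r$ from Lemma~\ref{LemExchange}.

For $r=1$ and the slots $(5,i)$, we replace $u$ in the triple by $u-\sigma_i(x)/(c-H_{33})$, where
\[
\sigma_i(x)=(1-c)\,\lambda^{-(k_{j+1}-k_j-m)}\,C^{j+6}_{k_{j+1}+m,\,i}(\pi_{j,1}(x)).
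\]
Here $i$ denotes the position within the group. This term plants a small copy of a future offset, which the unstable coordinate will amplify. We have $|\nabla^n\sigma_i|\lesssim b^{7n-15}\rho^{1-n}$ for $n\le2$. Define
\[
\Phi_{j,r}(x)=\ell^2\sum_{\text{slots}}\psi_r(X(x)/\ell).
\]
This function is $O(\ell^2)$ and $O(\ell)$-Lipschitz, and its Hessian is at least $-(M/4+o(1))I$.

Take cutoffs at scale $\omega_j$ as follows. The function $\chi_{j,r}$ equals $1$ near $\mathcal G_{j,r}$ and is supported in its $\omega_j/4$-neighborhood. The function $\chi'_{j,r}$ equals $1$ on the $\omega_j/2$-neighborhood and is supported in the open $\omega_j$-neighborhood. With the lexicographic order, put
\[
\Phi=\sum_{j,r}\Phi_{j,r}\,\chi_{j,r}\prod_{(n,r')<(j,r)}(1-\chi'_{n,r'}),\qquad f=f_0-\sum_j\varphi_j-\Phi.
\]
The terms of $\Phi$ have disjoint supports. The cutoffs change their Hessian bounds by $O(\ell_j/\omega_j)=o(1)$. Hence $\nabla^2\Phi\succeq-\frac M2I$, and $h=\frac M2|\cdot|^2-f$ is convex. As $f-f_0$ is bounded, all tilts of $f$ are coercive.

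\subsection{Good equilibria}

Call $p$ \emph{good} if its slow part satisfies the following conditions for all $j\ge j_0$ and $r\le m$.
\begin{itemize}
\item[(G1)] The point $p$ is deep in its $j$-cell, and $|DT_j(p)-A_0|\le\kappa/4$. Moreover, $DT_j(p)$ converges as $j\to\infty$.
\item[(G2)] At least $D/2$ indices $i\in I_{j,r}$ have $a_i(\theta_0(p))=1$ and $\dist(\theta_i(p),\Z)\le\frac12-\vartheta$.
\item[(G3)] Let $j^{-2}\le\zeta_k/\rho\le j$, or let $k=\infty$ with $Z_\infty=0$ and $C_\infty=0$. Let $\iota\in\{0,1\}$, and exclude the pair $(k,\iota)=(k_j+r-1,1)$. Then fewer than $D/2$ indices $i\in I_{j,r}$ satisfy
\begin{equation}\label{EqnMiss}
\dist\Big(\theta_i\big(\pi_{j,r}(p+Z_k^{j-1}(p))\big)+\iota\,C^j_{k,i}(p)/\rho,\ \Z\Big)\le3\vartheta.
\end{equation}
\end{itemize}
By Lemma~\ref{LemOrbits}(a), condition (G1) makes all cells containing $p$ active. We claim that each fixed $p$ is good with probability $1-o(1)$.

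For (G1), depth fails with probability $O(j^{-2})$. The function $\varphi_j$ averages to zero over $\beta_0$, so $DT_j(p)$ is a martingale. By~\eqref{EqnPhi}, its total variance is $O(\sum_{j\ge j_0}j^{-1-\eps})=o(1)$. Doob's inequality and martingale convergence apply.

For (G2) and (G3), condition on $T_{j-1}$, the $j$-th grid and $\beta_0$. The variables $\theta_i(p)$ are then independent and uniform modulo $1$, and all but at most one $i\in I_{j,r}$ have $a_i=1$. Each such index fails the requirement in (G2) with probability $2\vartheta$.

For such an index, the expression in~\eqref{EqnMiss} equals $\theta_i(p)-\Lambda s(\theta_i(p))$ plus a constant, where $\Lambda=\iota\mu_i^{k-t_i}$. Since $|1-\Lambda|\gtrsim1$, inequality~\eqref{EqnMiss} has probability $O(\vartheta)$. There are $O(\log j)$ values of $k$. So the failure probability at index $j$ is $O(\vartheta^{D/2-1}\log j)=O(j^{-2})$, which proves the claim.

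\subsection{Tracking the reference orbits}

Fix a good $p$ with $|p|\le r_0:=\rho_{j_0}/j_0$, and let $v=\nabla(f_0-\sum_j\varphi_j)(p)$. We number the iterates from time $k_{j_0}$.

\emph{Generation $j$} consists of the times $k_{j-1}+m\le k<k_j+m$. Its last $m$ times are \emph{exchange times}, and the others are \emph{free}. For $k$ in generation $j$, put
\[
Z_k=Z_k^{j+4}(p),\qquad E_k=x_k-p-Z_k,\qquad\nu_k=j^{-1/2}b^{-30}|Z_k|.
\]
During the generation, $\nu_k$ falls from order $b^{-26}\rho_j$ to order $b^{-27}\rho_j$. We prove the following statements by induction on time.
\begin{itemize}
\item[(T1)] We have $E_k=O(\ell_{j-1})$ at free times and $E_k=O(\ell_j)$ at exchange times.
\item[(T2)] At free times and at time $k_j$, the slow part of $E_k$ is $O(b^{18}\nu_k)$. Its components along the clock and groups $j+5,\dots,j+29$ are $O(b^{2\eps}\nu_k)$.
\item[(T3)] At time $k=k_j$, the fast components of $E_k$ are $O(\nu_k)$. The unstable component in slot $(5,i)$ is $C^{j+5}_{k_j+m,i}(p)+O(b^{17}\nu_k)$.
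\end{itemize}
Components are taken in the eigenbasis of the current cell. Passing to the basis of a nearby generation causes a relative error $O(j^{-1/2})$, which is absorbed in every estimate below.

\paragraph{Initialization:} Let $x^\circ$ have slow part $Z^{j_0+4}_{k_{j_0}}(0)$, unstable coordinates $C^{j_0+5}_{k_{j_0}+m,i}(0)$, and zero fast coordinates. The points $0$ and $p$ lie in the same relevant cells, and these functions are $O(b^8)$-Lipschitz. So (T1)--(T3) hold at time $k_{j_0}$ whenever $|x_{k_{j_0}}-x^\circ|\le r_0$.

\paragraph{Step 1: unscheduled gates are missed.} Let $k$ be in generation $j$, and consider a gate $\mathcal G_{n,r}$ with $\ell_n>\nu_k$. Then $n\le j+27$. Suppose that $k\ne k_n+r-1$, and that either $k$ is free or $n\le j$. We claim that the slow part of $x_k$ is at distance at least $\omega_n$ from this gate.

If $k$ is later than the finite range in (G3) for index $n$, then that slow part is $p+o(\omega_n)$, and the case $k=\infty$ of (G3) applies.

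Otherwise $|j-n|=O(1)$. By Lemma~\ref{LemOrbits}(d), the slow part $z$ of $x_k-p-Z_k^{n-1}(p)$ equals that of $E_k$, plus or minus the offsets separating $Z^{n-1}$ from $Z^{j+4}$, up to $o(\omega_n)$. Since $j^{-1/2}|Z_k|<b^{30}\ell_n$, we have $|z|\lesssim b^{30}\ell_n$. So $\pi_{n,r}$ distorts $z$ by only $o(\omega_n)$.

The components of $E_k$ in group $n$ are also $o(\omega_n)$. There are three cases:
\begin{itemize}
\item if $k$ is free and $n\ge j+5$, they are $O(b^{2\eps}\ell_n)$ by (T2);
\item if $k$ is free and $n\le j+4$, they are $O(b^{-8}\rho_j)$ by (T2);
\item if $k$ is an exchange time and $n\le j$, they are $O(\ell_j)$ by (T1).
\end{itemize}
Offsets of index at least $n+70$ occur only if $j\ge n+66$, and they are then $o(\omega_n)$. Thus, for $i\in I_{n,r}$, the phase $\theta_i(\pi_{n,r}(x_k))$ is within $o(\vartheta_n)$ of the expression in~\eqref{EqnMiss}, with $\iota=1$ exactly when $n\le j+4$. Condition (G3) proves the claim.

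\paragraph{Step 2: scheduled gates are hit.} Let $k=k_j+r-1$. By~\eqref{EqnPi} and Lemma~\ref{LemOrbits}(d), in the slow coordinates,
\begin{equation}\label{EqnSeen}
\pi_{j,r}(x_k)=p+E_k+\sum_{n=j-39}^{j+4}C_k^n(p)+O(\nu_k).
\end{equation}
The offsets here lie in distinct groups, none of which is among $j+5,\dots,j+30$. For the indices in (G2), the phase $\theta_i(\pi_{j,r}(x_k))$ equals $\theta_i(p)-s(\theta_i(p))+o(\vartheta)$, which is within $o(\vartheta)$ of an integer. So $x_k$ lies over $\mathcal G_{j,r}$. By Step 1 and the ordering of the cutoffs, $\Phi=\Phi_{j,r}$ near $x_k$.

\paragraph{Step 3: the error recursion.} The perturbation in~\eqref{EqnErrors} is $O(j^{-\gamma}|Z_k|)=O(\nu_k)$ if we take $\eta_*=j_0^{-\gamma}$, since at least $j-j_0$ steps precede generation $j$. The gradients of the $\varphi_n$ with $n>j+4$ sum to $O(j^{-1/2}\rho_j)=O(\nu_k)$. Gates with $\ell_n\le\nu_k$ contribute $O(\nu_k)$, and so does linearization, by Lemma~\ref{LemOrbits}(a).

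Extend $\bar A$ by the auxiliary multipliers. As long as the reference orbit is unchanged,
\begin{equation}\label{EqnE}
E_{k+1}=\bar AE_k+O(\nu_k)+\begin{cases}0&\text{if $k$ is free},\\ \nabla\Phi_{j,r}(x_k)&\text{if }k=k_j+r-1.\end{cases}
\end{equation}

\paragraph{Step 4: the exchange.} For each slot, let $q=(\langle\e,p\rangle,p_y,p_u)$. By~\eqref{EqnSeen}, its triple, before the shift by $\sigma_i$, equals $q$ plus the corresponding components of $E_k$, up to $O(\nu_k)$. These components are $o(\ell)$ at time $k_j$. This follows from (T2), (T3) and
\[
|C^{j+5}_{k_j+m,i}|\lesssim\rho_{j+5}\,b^{5(1-\eps_i)}\lesssim\vartheta^5\rho_j=o(\ell_j).
\]
The function $\Phi_{j,1}$ is a maximum of smooth functions indexed by lattice points. At a point of differentiability, its gradient is the gradient of any maximizing one.

Hence, after dividing lengths by $\ell$, the recursion~\eqref{EqnE} has the form in Lemma~\ref{LemExchange} for every slot. In the original units, the extra force is $F=(0,0,\sigma_i(x_{k_j}))$ in slot $(5,i)$. Differentiating $\sigma_i$ also gives a force $F=(O(b^{-8}\ell),0,0)$ in the clock slot and the slots $(6,i)$.

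Write $\nu=\nu_{k_j}$. By the lemma, at time $k_j+m$:
\begin{itemize}
\item the components in the clock and groups $j+6,\dots,j+30$ are $O(\nu)$;
\item the components in group $j+5$ equal $C^{j+5}_{k_j+m}(p)+O(b^{17}\nu)$;
\item the unstable components equal $\sigma_i(x_{k_j})/(1-c)+O(\nu)$;
\item the fast components are $O(\ell_j)$.
\end{itemize}
We now replace the reference orbit $Z^{j+4}$ by $Z^{j+5}$. By Lemma~\ref{LemOrbits}(d), this removes the offset in the second item, up to $O(\nu)$.

\paragraph{Step 5: the free phase.} Between exchanges, \eqref{EqnE} increases slow errors, relative to $\nu_k$, by a factor $O(b^{2\eps})$. After receiving its offset, a group is reset $45$ generations later, and $b^{90\eps}\le b$. This proves (T2).

The fast components contract by $O(b^{-31})$, and so are $O(\nu_{k_{j+1}})$ at time $k_{j+1}$. By (T2) and~\eqref{EqnSeen}, replacing $\pi_{j,1}(x_{k_j})$ by $p$ changes $\sigma_i$ by $O(\nu)$. The unstable components are amplified by $\lambda^{k_{j+1}-k_j-m}=O(b^{16})$. At time $k_{j+1}$, they therefore equal $C^{j+6}_{k_{j+1}+m,i}(p)+O(b^{17}\nu_{k_{j+1}})$. This proves (T3) and (T1).

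The constants do not grow during the induction. Indeed, the inductive bounds enter the term $O(\nu_k)$ in~\eqref{EqnE}, and the fast components at time $k_{j+1}$, only with a negative power of $b$.

\subsection{Combining the pieces}

We have $|x_k-p|\lesssim|Z_k|$, so $x_k\to p$ linearly.

By (G3) with $k=\infty$, the point $p$ is at distance $\gtrsim\omega_j$ from the supports of the terms of $\Phi$ with index $j$. Since $\ell_j/\omega_j\to0$, we get $\Phi(x)=o(|x-p|^2)$. If $\rho_{j+1}\le|z|\le\rho_j$, then~\eqref{EqnPhi} gives
\[
T_\infty(p+z)-T_\infty(p)=DT_j(p)z+O(j^{-1/2}|z|).
\]
By (G1), the function $f_v$ has a second-order expansion at $p$, with no linear term and with Hessian within $\kappa$ of $\nabla^2f_0(0)$. So $p$ is a non-degenerate strict saddle.

By Fubini's theorem, there is a realization of $f$ for which a fraction $1-o(1)$ of $B(0,r_0)$ is good. The map $p\mapsto v(p)$ is bi-Lipschitz on this ball, uniformly in $j_0$, and its image contains $B(v(0),\tau r_0/4)$. So a fraction $1-o(1)$ of the latter ball consists of tilts that come from good points. Take $j_0$ large enough for this fraction to exceed $1-\delta$.

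Finally, subtract $\langle v(0),\cdot\rangle$ from $f$, translate $x^\circ$ to the origin, and replace $f$ by $K^2f(\cdot/K)$ with $K=4R/(\tau r_0)$. These operations preserve the Hessian bound and relative errors. \qed

\subsection{Proof of Lemma~\ref{LemExchange}}\label{AppExchange}

Let $c=M/8$, $\mathcal K=[-\frac12,\frac12]^3$, and
\[
P(a_1,a_2,a_3)=(a_2,a_3,a_1),\qquad J(a_1,a_2,a_3)=(a_1,a_2,\tfrac12a_1+\tfrac14a_2+\tfrac18a_3).
\]
The integer translates of $(1-c)\mathcal K$ are disjoint. So are those of $J\mathcal K$, because $J[-1,1]^3$ contains no non-zero integer point. For each of these two bodies, fix a cutoff that equals $1$ near the body and whose support has disjoint integer translates. Choose $c'\in(0,1)$ such that, for symmetric $B$ with $|B|\le2c'$, the product of $\frac12\langle X,BX\rangle$ with either cutoff has Hessian norm at most $M/4$.

\paragraph{Reduction to matrices:} We will find symmetric matrices $M_1=(1-c)I$ and $M_2,\dots,M_m$ within $c'$ of $I$ as follows. Put
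\[
P_r=M_r\cdots M_1,\qquad J_r=P_r\Big(I+\sum_{i=1}^rP_i^{-1}H\Big).
\]
We require that $P_m=P$, that $J_m=J$, and that each $J_r\mathcal K$ with $r\ge1$ lies within $O(\tau)$ of one of the two bodies.

Given such matrices, let $\psi_r$, for $r\ge2$, be the periodization of $\frac12\langle X,(M_r-I+H)X\rangle$ times the cutoff that equals $1$ near $J_{r-1}\mathcal K$. For small $\tau$, induction gives
\[
X_r-w=P_r\big(X_0-q+F/(1-c)\big)+J_r(q-w)+O(\nu),
\]
and the lemma follows.

\paragraph{Constructing the matrices:} Let $\mathcal T$ be the group of the twelve signed cyclic permutation matrices of determinant $1$. It contains $P$, spans $\R^{3\times3}$, and sums to zero.

Every matrix of positive determinant is a product of positive definite matrices~\cite{Bal}. Each factor is a power of a positive definite matrix close to $I$. We can therefore fix a chain from $I$ to $P$ that visits all of $\mathcal T$, with symmetric increments within $c'$ of $I$.

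For a small $s>0$, let $P_r$ move through three phases. It goes from $(1-c)I$ to $sI$ through scalar matrices, then follows $s$ times the chain, and then goes from $sP$ to $P$ through multiples of $P$. This path does not depend on $\tau$ or $H$.

The condition $J_m=J$ says that $\sum_iP_i^{-1}=(P^{-1}J-I)H^{-1}$, a matrix of norm $O(1/\tau)$. For each $G\in\mathcal T$, insert $N=\lceil Ks/\tau\rceil$ round trips from $sG^{-1}$ to $sG^{-1}/t_G$. Together, these add
\[
\frac Ns\sum_G(1+t_G)G=\frac Ns\sum_G(t_G-1)G
\]
to the sum. For large $K$ and small $\tau$, the condition can thus be met with all $|t_G-1|\le c'/2$.

We choose $K$ first, then $s$, then $\tau$. In the middle phase $|J_r|=O(Ks)$, so $J_r\mathcal K\subset(1-c)\mathcal K$. In the first phase $J_r=tI+O(\tau)$ with $0<t\le1-c$. In the last phase $J_r=tJ+O(\tau)$ with $0<t\le1$. The length $m$ does not depend on $H$. \qed

\subsection{Proof of Lemma~\ref{LemOrbits}}\label{AppOrbits}

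\paragraph{Existence and comparison:} Consider $\Delta_{k+1}=A_0\Delta_k+F_k$, with the clock coordinate of $\Delta_0$ equal to zero. Solve the clock forward and the other coordinates backward. This defines a bounded solution operator for the norm $\sup_k\bar\mu^{-k}|\cdot|$.

For small $\kappa$, the contraction principle gives existence and uniqueness of the reference orbits. Applied to their tails, it shows that $Z_k$ makes an angle $O(\kappa)$ with the clock axis. This gives the stated ratio $|Z_{k+1}|/|Z_k|$.

Let $Z$ and $Z'$ be reference orbits for data $(T,p)$ and $(T',p')$. Put
\[
F_l=[T'(p'+Z_l)-T'(p')]-[T(p+Z_l)-T(p)].
\]
The same argument gives $|Z_k'-Z_k|\lesssim\sup_l\bar\mu^{k-l}|F_l|$. By the choice of $\bar\mu$, this implies
\begin{equation}\label{EqnCompare}
\frac{|Z_k'-Z_k|}{|Z_k|}\lesssim\sup_l\frac{|F_l|}{|Z_l|}\,W\Big(\frac{|Z_l|}{|Z_k|}\Big),\qquad W(t)=\max\{t^\eps,t^{\eps/3}\}.
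\end{equation}

\paragraph{Part (a):} By~\eqref{EqnPhi}, the Hessians $\nabla^2\varphi_i$ with $\rho_i\ge j^{123}\rho_j$ vary by a total of $O(1/j)$ on the ball. Only $O(1)$ other indices are involved, and each contributes $O(j^{-1/2})$.

\paragraph{Part (b):} Compare $(T_{j-1},c_Q)$ with $(T_n,p)$. We have $|F_l|\lesssim j^{-1/2}|Z_l|$ when $|Z_l|\le j^6\rho$, and $|F_l|\lesssim j^5\rho$ always. So~\eqref{EqnCompare} is $O(j^{-1/2}b^6)$ at $k=k_j$.

Once $|Z_l|\le j^{121}\rho$, part (a) gives $Z_{l+1}=\bar AZ_l+O(j^{-1/2}|Z_l|)$ for either orbit. Solving backward, the components orthogonal to $\e_0$ are $O(j^{-1/2}|Z_l|)$. Hence $|Z_{l+1}|/|Z_l|=\mu_0+O(j^{-1/2})$. The range in (b) contains $O(\log j)$ steps, which proves the claim.

\paragraph{Part (c):} Let $\Lambda=j^{1/2}\rho_n$. By~\eqref{EqnPhi}, $|D^2T_n|\lesssim1/\Lambda$. Comparing $(T_n,p)$ with $(T_n,p')$, we have $|F_l|\lesssim|p-p'|\min\{1,|Z_l|/\Lambda\}$. Then~\eqref{EqnCompare} bounds the Lipschitz constant by $O(\varrho\,W(1/\varrho))$, which suffices.

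\paragraph{Part (d):} Let $\Delta=Z^j-Z^{j-1}$ and $F_l=\nabla\varphi_j(p+Z_l)-\nabla\varphi_j(p)$. Then $|F_l|\lesssim j^{-1/2}\min\{\rho,|Z_l|\}$. Choose $l_0$ with $|Z_{l_0}|\asymp\rho$. The comparison estimate gives
\begin{equation}\label{EqnCrude}
|\Delta_k|\lesssim j^{-1/2}\rho\,\bar\mu^{k-l_0}\lesssim j^{-1/2}|Z_k|\,W(\rho/|Z_k|).
\end{equation}
The bound on $C_k^j$ follows from $\mu_i^{k-t_i}=(\zeta_k/\zeta_{t_i})^{1-\eps_i}$ and $(\rho/\zeta_{t_i})^{1-\eps_i}\lesssim j^{-1/2}$. For $k\ge l_0$, both $\Delta_k$ and $C_k^j$ are $O(j^{-1/2}\rho)$, and we are done.

Let $k<l_0$. By (a), we have $\Delta_{l+1}=\bar A\Delta_l+F_l+O(j^{-1/2}|\Delta_l|)$ once $|Z_l|\le j^{121}\rho$. Solve the $\e_0$-component forward from a time at which $|Z_l|\asymp j^{120}\rho$. By~\eqref{EqnCrude}, the initial term contributes $O(j^{-1/2}b^{-40}|Z_k|)$. The remaining terms contribute $O(j^{-1/2}\rho+j^{-1}|Z_k|\log j)$.

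Solve the other components backward:
\[
\langle\e_i,\Delta_k\rangle=-\sum_{l\ge k}\mu_i^{k-l-1}\langle\e_i,F_l\rangle+O(j^{-1}|Z_k|).
\]
Now replace $Z_l$ by $\zeta_l\e_0$ in $F_l$. For $\zeta_l\ge j^{-120}\rho$, part (b) bounds the total change by $O(j^{-5/6}|Z_k|)$. The remaining tail is $O(j^{-1/2}b^{-120}|Z_k|)$, both before and after the replacement.

Since $p$ is deep, $\chi_Q=1$ near the points involved. The new value of $\langle\e_i,F_l\rangle$ is zero outside group $j$. Inside group $j$, it equals
\[
\rho\big(\Psi_i(\theta_0(p)+\zeta_l/\rho)-\Psi_i(\theta_0(p))\big)\,s(\theta_i(p)).
\]
Extending the sum to all $l\in\Z$ costs $O(j^{-1/2}\rho)$. By~\eqref{EqnConv}, the result is $C^j_{k,i}(p)$. \qed

\section{Proof of Corollary~\ref{CorThreshold}}\label{AppCor}

The first assertion follows from Theorem~\ref{ThmEscape}. For the second, apply Theorem~\ref{ThmTrap} with the exponent $\gamma'=(\gamma+1/2)/2$ and $\delta=1/2$. Take $v\in\mathcal V$ and a differentiability point $x_0\in B(0,R)$.

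For almost every such pair, all later iterates have densities, as in Appendix~\ref{AppEscape}. So they are almost surely differentiability points. Since $\gamma'<\gamma$, condition~\eqref{EqnErrors} holds automatically for all large $k$. It holds for the finitely many remaining $k$ with positive probability. Therefore, for a positive-measure set of pairs $(x_0,v)$, Algorithm 1 converges to a strict saddle with positive probability. \qed

\end{document}
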